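# One Feature or All the Labels - A Sharp Threshold for SamBA and Large-Step Boosting on Fat Data

Claude

*Autonomous unpublished manuscript*

## Abstract

SamBA is a boosting algorithm for fat data that is valued for selecting few features. We ask how many it selects when there is nothing to find. With $m$ samples and $l$ binary noise features, the answer changes abruptly at $\ln l=\alpha^*m$, where $\alpha^*\approx0.0769$ is explicit. Below this threshold, SamBA adds and removes a single stump forever. Above it, SamBA fits every random label. We locate the transition up to $O(\ln^2m)$ in $\ln l$, and we do so for every constant step size. The threshold is always strictly below the one given by the classical weak-learning criterion. Once $\ln l>0.158\,m$, every constant step drives the exponential loss to zero. When informative features are present, we also determine the threshold below which no noise feature is ever selected.

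## 1 INTRODUCTION

On fat data, which have many features and few samples, greedy ensembles serve as feature selectors as much as classifiers. In genomics, a few hundred samples may be described by millions of binary features, and the selected ones are read as candidate biomarkers [Drouin et al., 2016].

Bauvin et al. [2023] designed SamBA for this setting. On their largest dataset it uses about 21 features, where Adaboost [Freund and Schapire, 1997] uses 168. They attribute the difference to a prediction rule that weights each voter locally. However, SamBA differs from Adaboost in a second way: its sample weights are updated with a step equal to one, whatever the quality of the voter. For a given number of rounds, this update alone determines the selected features.

A step of one is too large for the standard theory of boosting. It raises the exponential loss whenever the best voter has weighted error above $1/(1+e)\approx0.27$. The next round may then undo the step, or it may find another feature that repairs the damage. The more features there are, the more likely the repair.

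In this work, we settle this competition on random binary features, for any constant step and for all rounds at once. For SamBA, the transition is at $m\approx13.0\ln l$, whereas the classical criterion covers only $m<9.0\ln l$. The main ingredient is an extremal inequality: among all the add-and-undo cycles that the algorithm could ever meet, the most resistant to noise is one that starts from uniform weights. If the noise is rich enough to break that cycle, it breaks all the others.

## 2 BOOSTING WITH A CONSTANT STEP

### 2.1 STEP SIZES IN BOOSTING

Boosting with a constant step $\eta$ goes back to Freund and Schapire [1996]. Its convergence proof requires every weighted error to stay below $1/(1+e^\eta)$ [Schapire and Freund, 2012]. We call this the *classical criterion*. Small steps connect boosting to $\ell_1$ margins [Rosset et al., 2004, Telgarsky, 2013], and the high-dimensional theory of Liang and Sur [2022] rests on that connection. A recent preprint [arXiv:2612.10720] computes high-dimensional limits for a fixed number of rounds.

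Less is known about large steps. Stagewise methods can oscillate when the step is too large [Tibshirani, 2015]. Gradient descent may recover from an initial rise of the loss [Lewkowycz et al., 2020], but it can fail on the exponential loss even for separable data [Wu et al., 2023]. Cycles have been studied for Adaboost [Rudin et al., 2004, Wang, 2026] and for small constant steps [Guo et al., 2024]. We know of no earlier sharp threshold for constant-step boosting beyond the classical criterion.

### 2.2 THE LEARNING PROCESS OF SAMBA

Let $\{(x_i,y_i)\}_{i=1}^m$ be the learning set, with $y_i=\pm1$. Let $\mathcal H$ be a set of $\pm1$-valued voters, closed under negation. The **column** of a voter $h$ is the vector $\xi=(y_ih(x_i))_{i\le m}$. Its error under positive weights $w$ is $\mathrm{err}_w(\xi)=\sum_{i:\xi_i=-1}w_i$.

Fix $\eta>0$ and write $\beta=e^{2\eta}$. Start from $u_0=0\in\mathbb Z^m$, and put $w_t=e^{-\eta u_t}$ coordinatewise. Round $t\ge1$ selects the voter $h_t$ whose column $\xi_t$ minimizes $\mathrm{err}_{w_{t-1}}$, and sets $u_t=u_{t-1}+\xi_t$. Ties are broken by a fixed order.

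With $\eta=1$ and decision stumps, this is SamBA with a uniform prior, as specified by Algorithm 2 and Equation 3 of Bauvin et al. [2023]. The **support** is the set of features used. The **loss** is $\Phi_t=\sum_iw_{t,i}$. The run **fits the labels** at round $t$ if all coordinates of $u_t$ are positive, which holds when $\Phi_t<1$.

The loss satisfies
$$\Phi_t=e^{-\eta}\Phi_{t-1}+2\sinh(\eta)\,\mathrm{err}_{w_{t-1}}(\xi_t).\tag{1}$$
We will use two further properties.

- **Undoing is always possible.** The column $-\xi_t$ is available at round $t+1$, so $\Phi_{t+1}\le\Phi_{t-1}$. Since $\Phi_1\le m\cosh\eta$, every $\Phi_t$ is at most $m\cosh\eta$.
- **The weights lie on a lattice.** All coordinates of $u_t$ have the same parity, so the ratio of any two weights is an integer power of $\beta$. We call such weights *lattice weights*.

**Noise features** are independent uniform signs, independent of the labels and of the other features. Their columns are independent and uniform on $\{\pm1\}^m$. The data are **pure noise** if the labels are independent uniform signs and all $l\ge1$ features are noise. The stumps, constants included, then give $l+1$ independent uniform columns and their negatives.

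## 3 INTRODUCING THE THRESHOLD

### 3.1 THE RARITY OF A VOTER

Let $f(x)=x-\ln\cosh x=\ln(1+\tanh x)$, and let $H$ be the binary entropy in nats.

**Definition 1** (Rarity)**.** *For a finitely valued random pair $(W,\xi)$ with $W>0$ and $\xi=\pm1$, set*
$$G(W,\xi)=\sup_{\lambda\ge0}\mathbf E\,f(\lambda W\xi).$$
*For vectors $w,\zeta$, the rarity $G(w,\zeta)$ is that of $(w_i,\zeta_i)$ with $i$ uniform.*

Rarity measures how hard it is for noise to match a voter. For a uniform column $\xi$, Chernoff's bound gives
$$\mathbf P\big[\mathrm{err}_w(\xi)\le\mathrm{err}_w(\zeta)\big]\le e^{-mG(w,\zeta)}.\tag{2}$$

Suppose a voter errs on a fraction $p$ of the samples, and each correct sample weighs $\rho$ times as much as each wrong one. Its rarity is then
$$g(\rho,p)=\sup_{\lambda\ge0}\big[(1-p)f(\lambda\rho)+pf(-\lambda)\big].$$
In particular, a first step with error $p$ has rarity $g(1,p)$, and undoing it has rarity $g(\beta,1-p)$.

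**Definition 2** (Threshold)**.**
$$\alpha^*=\alpha^*(\eta)=\max_{0\le p\le1}\ \min\{g(1,p),\,g(\beta,1-p)\}.$$

On pure noise, the best first error $p$ satisfies $\ln2-H(p)\approx(\ln l)/m$. The classical criterion therefore needs $(\ln l)/m$ to exceed
$$\alpha_0(\eta)=\ln2-H\big(1/(1+e^\eta)\big).$$

**Proposition 1** (Position of the threshold)**.** *For every $\eta>0$, we have $0<\alpha^*(\eta)<\alpha_0(\eta)$. As $\eta\to\infty$, $\alpha^*(\eta)$ increases to $p_\infty\ln2\approx0.1574$, where $p_\infty\in(0,\frac12)$ solves $H(p)=(1-p)\ln2$.*

*Proof.* See Supplementary Material A. □

### 3.2 INSIGHTS ON THE THRESHOLD

**On the first two rounds** Definition 2 describes only the start of the run. Later weights can take many values and depend on the noise in a complicated way. The following inequality covers all of them.

**Lemma 1** (Two-cycle inequality)**.** *If the ratio of any two values of $W$ is an integer power of $\beta$, then*
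$$\min\big\{G(W,\xi),\ G(We^{-\eta\xi},-\xi)\big\}\le\alpha^*.$$

*Proof.* A convexity argument in the plane reduces the law of $(W,\xi)$ to two atoms. The lattice condition then allows a comparison with uniform weights. The full proof is in Supplementary Material B. □

**On the training error** We measure fit by the plain vote $u_t$, because SamBA's locally weighted training error cannot detect the transition. When its hyper-parameter $a$ is zero, the signed score of sample $i$ after $T$ rounds is
$$\sum_t\xi_{t,i}e^{\xi_{t,i}}=T\sinh1+u_{T,i}\cosh1.$$
Since $\Phi_T\le m\cosh1$, this is nonpositive on at most a fraction $\cosh(1)e^{-T\tanh1}$ of the samples. That error therefore vanishes on every dataset, without any weak-learning assumption.

## 4 THEORETICAL ANALYSIS

### 4.1 THE TWO PHASES

**Theorem 1** (One feature forever)**.** *On pure noise, with probability at least $1-4(l+1)e^{-\alpha^*m}$, the selected voters are $h_1,-h_1,h_1,-h_1,\dots$ The support then never contains more than one feature.*

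*Proof.* With this probability, the first voter is weak enough that undoing it has rarity at least $\alpha^*$, and no other voter matches the undoing step. See Supplementary Material D. □

The converse allows any labels and any additional voters.

**Theorem 2** (Convergence above the threshold)**.** *For every $\eta>0$ there is a constant $C$ with the following property. Let $m\ge2$ and $C(\ln m)^2/m\le\theta\le1$. Suppose that $\mathcal H$ contains the stumps of $l$ noise features, where*
$$\ln l\ge(\alpha^*+\theta)m.$$
*Put $\kappa=\theta(1-e^{-2\eta})/4$. With probability at least $1-e^{-m}$,*
$$\Phi_{t+1}\le(1-\kappa)\,\Phi_{t-1}\qquad\text{for all }t\ge1.$$
*In particular, the run fits the labels at every round $t\ge2+2\kappa^{-1}\ln(m\cosh\eta)$.*

*Proof.* Noise improves on every imperfect column of rarity at most $\alpha^*$, under all lattice weights simultaneously. The selected column cannot be improved, so by Lemma 1 the undoing step can. See Supplementary Material C and D. □

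Theorems 1 and 2 place the transition at $\ln l=\alpha^*m+O(\ln^2m)$. Theorem 2 also covers continuous noise features, since a stump at the population median has a uniform column.

When $(\ln l)/m$ tends to a limit above $\alpha^*$, the labels are fitted with $O(\ln m)$ features. The run does not get there with a bounded number, except in the range where a noise feature can equal the labels outright.

**Theorem 3** (Unbounded support)**.** *On pure noise, let $(\ln l)/m\to\alpha\in(\alpha^*,\ln2)$ as $m\to\infty$. The size of the support at the first round that fits the labels tends to infinity in probability.*

*Proof.* For each fixed $k$, the first $k$ selected columns take every sign pattern on a positive fraction of the samples. See Supplementary Material E. □

### 4.2 FALSE DISCOVERIES

We now add $k$ informative binary features, with $k$ fixed. These features and the label are drawn i.i.d. from a law $\nu$ with full support on $\{\pm1\}^{k+1}$.

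The *population run* uses only the constants and these features, with averages taken under $\nu$. We assume that its best voter is unique at every round, which excludes a set of laws of measure zero. Writing $W_{t-1}$ and $h_t$ for its weights and voters, set
$$\alpha_\nu=\inf_{t\ge1}G\big(W_{t-1},\,yh_t(x)\big).$$

**Theorem 4** (Threshold for false discoveries)**.** *We have $0<\alpha_\nu\le\alpha^*$, and $\alpha_\nu=\alpha^*$ for some $\nu$. Add $l$ noise features, with $(\ln l)/m\to\alpha$. With probability tending to one:*

1. *if $\alpha<\alpha_\nu$, no noise feature is selected at any round;*
2. *if $\alpha>\alpha_\nu$, a noise feature is selected within a number of rounds that depends only on $\nu$ and $\eta$.*

*Proof.* The population run ends in an add-and-undo cycle, so only finitely many comparisons with noise matter. See Supplementary Material F. □

## 5 NUMERICAL VALUES AND INTERPRETATION

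For any $p$, the threshold lies between the two terms of Definition 2. For $\eta=1$ and $p=0.3065$, these are $0.07688$ and $0.07695$.

| Step | $\alpha^*$ | Transition | $\alpha_0$ | Classical criterion |
|---|---|---|---|---|
| $\eta=1$ (SamBA) | 0.0769 | $m\approx13.0\ln l$ | 0.1109 | $m<9.0\ln l$ |
| $\eta\to\infty$ | 0.1574 | $m\approx6.4\ln l$ | 0.6931 | $m<1.4\ln l$ |

On pure noise between $\alpha^*$ and $\alpha_0$, the first round raises the loss and the run still converges geometrically.

**On sparsity as evidence** The largest learning set of Bauvin et al. [2023] has 512 samples and 11946 features. On coin flips of that size, SamBA uses a second feature with probability below $10^{-12}$, however long it runs. A small support is therefore not, by itself, evidence of signal.

**On strong features** Consider a balanced label and one informative feature that errs with probability $p\in(\frac1{1+\beta},\frac12)$, independently of the label. Then $\alpha_\nu=\min\{g(1,p),g(\beta,1-p)\}$. For SamBA, protection from false discoveries peaks at 69% accuracy. It vanishes as the accuracy approaches 88%, where the unit step coincides with Adaboost's step.

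**On the prior** The lattice condition cannot be dropped. Take pure noise and $\eta=1$, and give positive samples $e$ times the prior weight of negative ones. The constant voter $+1$ and its undoing both have rarity tending to $g(e,\frac12)>0.092$. By (2), if $\ln l\le0.092\,m$, the run alternates between the two constants with probability tending to one. This range extends above $\alpha^*$.

## 6 CONCLUSION AND FUTURE WORKS

On binary noise, constant-step boosting either stays on one feature or fits all the labels, and an explicit threshold separates the two behaviors. SamBA's unit step is thus a source of sparsity in its own right. Our results concern the algorithm as published, and we have not run its implementation.

Two questions remain open. We do not know the growth rate of the support in Theorem 3, beyond the bound $O(\ln m)$. We also have no analogue of Theorem 1 for continuous features. Exact cycles are impossible there, because moving a split past one sample improves either a stump or its negation.

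# SUPPLEMENTARY MATERIAL

## A PROOF OF PROPOSITION 1

The function $f$ is increasing and concave, with $f(0)=0$, $f'(0)=1$, $f(+\infty)=\ln2$ and $f(-\infty)=-\infty$.

Rarity is unchanged when $W$ is rescaled. Normalize $\mathbf EW=1$, and let $q=\mathbf E[W\mathbf 1_{\xi=-1}]$ be the weighted error. By Jensen's inequality,
$$G(W,\xi)=\sup_{\lambda\ge0}\big[\lambda(1-2q)-\mathbf E\ln\cosh(\lambda W)\big]\le g(1,q).\tag{3}$$
If $0<q<\frac12$, the supremum is attained at some $\lambda\in(0,\infty)$. The inequality is then strict unless $W$ is constant.

As a bounded supremum of nonincreasing affine functions, $g(\rho,\cdot)$ is convex, continuous and nonincreasing on $[0,1]$. The derivative at $\lambda=0$ shows that it vanishes exactly when $p\ge\rho/(1+\rho)$. By convexity, it is strictly decreasing before that point. Taking $\tanh\lambda=1-2p$ gives $g(1,p)=\ln2-H(p)$ for $p\le\frac12$.

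Consequently, $g(1,p)$ and $g(\beta,1-p)$ cross at a unique point
$$p^*\in\Big(\frac1{1+\beta},\frac12\Big),$$
and their common value is $\alpha^*>0$.

Let $p_0=1/(1+e^\eta)$. The pair defining $g(\beta,1-p_0)$ has weighted error $p_0$ and nonconstant weights. By (3), $g(\beta,1-p_0)<g(1,p_0)$. Hence $p^*>p_0$ and $\alpha^*<\alpha_0$.

Finally,
$$g(\beta,1-p)=\sup_{\lambda\ge0}\big[pf(\lambda)+(1-p)f(-\lambda/\beta)\big]$$
increases to $p\ln2$ as $\beta\to\infty$. So $\alpha^*$ increases to $\max_p\min\{g(1,p),p\ln2\}=p_\infty\ln2$. □

## B PROOF OF LEMMA 1

Suppose that both rarities exceed $\alpha^*$.

**Reduction to two atoms.** Choose $\lambda,\mu\ge0$ such that both coordinates of
$$\mathbf E\big(f(\lambda W\xi),\ f(-\mu We^{-\eta\xi}\xi)\big)$$
exceed $\alpha^*$. This point lies in the convex hull of finitely many points of the plane, one for each atom of $(W,\xi)$. Move it in the direction $(1,1)$ as far as the hull allows. The result is a mixture of at most two atoms, and both of its coordinates still exceed $\alpha^*$.

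An atom with $\xi=1$ has a nonpositive second coordinate. An atom with $\xi=-1$ has a nonpositive first coordinate. The mixture therefore has one atom of each sign.

Let $p\in(0,1)$ be the probability of the negative atom. Let $\beta^s$, with $s\in\mathbb Z$, be the weight of the positive atom divided by that of the negative one. Then
$$g(\beta^s,p)>\alpha^*\quad\text{and}\quad g(\beta^{1-s},1-p)>\alpha^*.\tag{4}$$
These conditions are symmetric under $(s,p)\mapsto(1-s,1-p)$. Because $s$ is an integer, we may assume $s\le0$.

**Comparison with uniform weights.** Put
$$q=\frac{p}{p+(1-p)\beta^s},\qquad q'=\frac{\beta q}{\beta q+1-q}.$$
Then $p\le q<q'<1$. By (3), $g(\beta^s,p)\le g(1,q)$.

The pairs defining $g(\beta^{1-s},1-p)$ and $g(\beta,1-q)$ both have weighted error $1-q'$. After normalization to mean one, the weights of the first pair take the two outer values below, and those of the second take the two inner values:
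$$\frac{1-q'}{1-p}\le\frac{1-q'}{1-q}<\frac{q'}q\le\frac{q'}p.$$
A convex function lies below its chord between the outer values. Hence $\mathbf E\ln\cosh(\lambda W)$ is at least as large for the first pair as for the second, for every $\lambda$. The identity in (3) gives $g(\beta^{1-s},1-p)\le g(\beta,1-q)$.

With (4), we obtain $\min\{g(1,q),g(\beta,1-q)\}>\alpha^*$. This contradicts Definition 2. □

## C TWO LEMMAS ON RANDOM COLUMNS

The first lemma is a uniform converse to (2). The entropy description of random points of the cube is due to Dyer et al. [1992], and the final union bound is an ε-net argument [Haussler and Welzl, 1987].

**Lemma 2** (Noise improves on common columns)**.** *There is $C=C(\eta)$ such that, for $m\ge2$ and $C(\ln m)^2/m\le\theta\le1$, the following holds with probability at least $1-e^{-m}$. For all lattice weights $w$ and all $\zeta\in\{\pm1\}^m$ satisfying*
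$$\mathrm{err}_w(\zeta)>0\quad\text{and}\quad G(w,\zeta)\le\frac{\ln l}m-\theta,$$
*one of the $l$ noise columns has error at most $(1-\theta/2)\,\mathrm{err}_w(\zeta)$.*

*Proof.* Fix such $w$ and $\zeta$. Write $\tau=\mathrm{err}_w(\zeta)$ and $G=G(w,\zeta)$. We bound from below the size of
$$A=\{\xi\in\{\pm1\}^m:\mathrm{err}_w(\xi)\le(1-\theta/2)\tau\}.$$

Since $\zeta$ makes an error, the supremum defining $G$ is attained at some $\lambda\ge0$. At this point $\sum_iw_i(\zeta_i-\tanh\lambda w_i)\le0$, with equality if $\lambda>0$. Set $p_i=(1-\tanh\lambda w_i)/2$. The identity
$$\ln2-H(p_i)=\lambda w_i\tanh(\lambda w_i)-\ln\cosh(\lambda w_i)\tag{5}$$
then gives
$$\sum_iw_ip_i\le\tau,\qquad\sum_iH(p_i)=m\ln2-mG.$$
Let $p_i'=(1-\theta)p_i$. By concavity, $H(p_i')\ge H(p_i)-\theta\ln2$.

We build columns by treating three kinds of samples. We use the bound $H(x)\le(1+\ln n)/n$ for $0\le x\le1/n$.

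- If $w_i<\tau/(2m^2)$, allow either sign. These samples have total weight at most $\tau/(2m)\le\theta\tau/2$.
- If $w_i>m\tau$, require the sign $+1$. Here $p_i'<1/m$, so these samples contribute at most $1+\ln m$ to $\sum_iH(p_i')$.
- Group the other samples by weight. The lattice condition leaves at most $1+\ln(2m^3)/(2\eta)$ groups. In a group of size $n$ with common value $p'$, place exactly $d=\lfloor np'\rfloor$ errors.

Every resulting column has error at most $\theta\tau/2+(1-\theta)\tau$, so it belongs to $A$. For each group, subadditivity of $H$ gives
$$\ln\binom nd\ge nH(d/n)-\ln(n+1)\ge nH(p')-1-2\ln(m+1).$$
Thus $\ln|A|\ge\sum_iH(p_i')-C_1\ln^2m$ for some $C_1=C_1(\eta)$. For $C$ large enough,
$$2^{-m}|A|\ge e^{-mG-\theta m\ln2-C_1\ln^2m}\ge\frac{e^{0.3\theta m-C_1\ln^2m}}l\ge\frac{3m^2}l.$$

All $l$ noise columns miss $A$ with probability at most $e^{-3m^2}$. Each such $A$ is the intersection of the cube with a halfspace, and there are at most $2^{m^2+1}$ of those [Cover, 1965]. A union bound completes the proof. □

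Call a voter *unused* at round $t$ if neither it nor its negation was selected earlier.

**Lemma 3** (Unused voters)**.** *On pure noise, fix $t$. Let $B\subseteq\{\pm1\}^m$ be a function of $(h_s,\xi_s)_{s<t}$ that always satisfies $|B|\le\varepsilon2^m$. The probability that $B$ contains the column of a voter unused at round $t$ is at most $2(l+1)\varepsilon$.*

*Proof.* Fix a voter $h$, run the algorithm without $\pm h$, and let $B'$ be the resulting set. It is independent of the column of $h$, so it contains that column with probability at most $\varepsilon$. If $h$ is unused at round $t$, the two runs agree before round $t$, and $B=B'$. Sum over the $2(l+1)$ voters. □

## D PROOFS OF THEOREMS 1 AND 2

**Theorem 1.** By the binomial Chernoff bound, some voter errs on at most $p^*m$ samples with probability at most $2(l+1)e^{-\alpha^*m}$. Otherwise, $h_1$ errs on a fraction $p>p^*$, and
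$$G(w_1,-\xi_1)=g(\beta,1-p)\ge\alpha^*.$$

Let $B=\{\xi:\mathrm{err}_{w_1}(\xi)\le\mathrm{err}_{w_1}(-\xi_1)\}$ if $p>p^*$, and $B=\emptyset$ otherwise. By (2) and Lemma 3, no unused voter has its column in $B$, except with probability $2(l+1)e^{-\alpha^*m}$. Moreover $\xi_1\notin B$, because $p>1/(1+\beta)$.

Hence $h_2=-h_1$ and $u_2=0$, and the run repeats. □

**Theorem 2.** Work on the event of Lemma 2, and fix $t\ge1$. If $\xi_t$ makes no error, neither does $\xi_{t+1}$, and $\Phi_{t+1}=e^{-2\eta}\Phi_{t-1}\le(1-\kappa)\Phi_{t-1}$.

Otherwise $G(w_{t-1},\xi_t)>\alpha^*$, since Lemma 2 would provide a better column if this failed. Lemma 1 then yields $G(w_t,-\xi_t)\le\alpha^*$.

As $\mathcal H$ is closed under negation, $\xi_t$ is correct on at least half of the weight $w_{t-1}$. Therefore
$$\mathrm{err}_{w_t}(-\xi_t)\ge e^{-\eta}\Phi_{t-1}/2>0.$$
By Lemma 2, $\mathrm{err}_{w_t}(\xi_{t+1})\le(1-\theta/2)\,\mathrm{err}_{w_t}(-\xi_t)$. Selecting $-\xi_t$ would give the loss $\Phi_{t-1}$, so (1) implies
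$$\Phi_{t+1}\le\Phi_{t-1}-\theta\sinh(\eta)\,\mathrm{err}_{w_t}(-\xi_t)\le(1-\kappa)\Phi_{t-1}.$$
Finally, $\Phi_t\le m\cosh(\eta)(1-\kappa)^{\lfloor t/2\rfloor}$, which is below one at the stated rounds. □

## E PROOF OF THEOREM 3

Count voters up to sign. We prove the following claim by induction on $k$.

*There are constants $T_k$ and $c_k>0$ such that, with probability tending to one, $k$ distinct voters are selected by round $T_k$, and the columns of the first $k$ take each sign pattern on at least $c_km$ samples.*

Call the set of samples with a given pattern a *cell*. While only these $k$ voters have been used, $u_t$ is a linear combination of their columns. It is then nonpositive on some cell, so the labels are not fitted and $\Phi_t\ge c_km$. The claim therefore implies the theorem.

The case $k=0$ is trivial. Assume the claim for $k$. By Theorem 2 with $\theta=(\alpha-\alpha^*)/2$, the bound $\Phi_t\ge c_km$ fails after a constant number of rounds. A new voter is thus selected at some round $t\le T_{k+1}$, for a constant $T_{k+1}$. Let $\zeta$ be its column and $w=w_{t-1}$. All weights lie between $e^{-\eta T_{k+1}}$ and $e^{\eta T_{k+1}}$.

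Set $\bar\alpha=(\ln l-C\ln^2m)/m$, which tends to $\alpha$. With probability tending to one, $G(w,\zeta)>\bar\alpha$. If $\zeta$ makes an error, this follows from its optimality and Lemma 2 with $\theta=C(\ln m)^2/m$. If it makes none, its rarity is $\ln2$.

Choose $\lambda$ so that $p_i=(1-\tanh\lambda w_i)/2$ satisfies $\sum_i(\ln2-H(p_i))=\bar\alpha m$. Since $\alpha<\ln2$ and the weights are bounded below, $\lambda$ is bounded. Hence $p_i\in[\delta,\frac12]$ for a constant $\delta>0$. Let $Q$ be the law of a column with independent errors of probabilities $p_i$.

If $\sum_iw_i\zeta_i\le\sum_iw_i\tanh\lambda w_i$, then (5) would give
$$mG(w,\zeta)\le\sup_{\mu\ge0}\sum_i\big[\mu w_i\tanh(\lambda w_i)-\ln\cosh(\mu w_i)\big]=\bar\alpha m,$$
the supremum being attained at $\mu=\lambda$. So the reverse inequality holds, and
$$2^mQ(\zeta)=\exp\sum_i\big[\lambda w_i\zeta_i-\ln\cosh(\lambda w_i)\big]\ge e^{\bar\alpha m}.\tag{6}$$

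Call a column *lopsided* if, on some cell, one of its signs occurs fewer than $\delta c_km/2$ times. By Hoeffding's inequality, the lopsided columns have $Q$-probability at most $2^{k+1}e^{-\delta^2c_km/2}$.

For each $t\le T_{k+1}$, let $B_t$ be the set of lopsided columns satisfying (6). Take $B_t=\emptyset$ unless the earlier rounds used exactly $k$ voters with the cell property. This set depends only on the earlier rounds, and
$$2^{-m}|B_t|\le2^{k+1}e^{-\bar\alpha m-\delta^2c_km/2}.$$
Since $le^{-\bar\alpha m}=e^{C\ln^2m}$, Lemma 3 and a union bound over $t$ show that $\zeta$ is lopsided with probability tending to zero. The claim follows with $c_{k+1}=\delta c_k/2$. □

## F PROOF OF THEOREM 4

**The population run.** Its state is an integer coefficient vector $v\in\mathbb Z^{k+1}$, with loss $\mathbf E_\nu\exp\big(-\eta y(v_0+\sum_jv_jx_j)\big)$. By full support, this loss is at least $(\min\nu)e^{\eta\|v\|_1}$. It never exceeds $\cosh\eta$, so only finitely many states are visited.

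By uniqueness of the best voter, $\Phi_{t+1}<\Phi_{t-1}$ unless $h_{t+1}=-h_t$. Strict decreases can occur only finitely often, so the run ends in an add-and-undo cycle. Lemma 1 applied to this cycle gives $\alpha_\nu\le\alpha^*$.

Each selected voter is strictly better than its negation, so its rarity is positive. As a minimum of finitely many such values, $\alpha_\nu$ is positive.

For equality, take a balanced label and one feature that errs with probability $p^*$, independently of the label. The constants have weighted error $\frac12$ throughout. The run alternates between the feature and its negation, and both rarities equal $\alpha^*$.

**The sample run.** The population run is determined by finitely many strict inequalities. With probability tending to one, they also hold under the empirical law. The sample run without noise features then agrees with it at every round.

The corresponding empirical rarities converge in probability to the population ones. Indeed, every voter errs with positive probability, so near $\nu$ the suprema over $\lambda$ can be restricted to a common compact interval.

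If $\alpha<\alpha_\nu$, condition on the labels and informative features. Apply (2) to the $2l$ signed noise columns at each of the finitely many states. The probability that any of them matches the selected voter is at most $e^{-(\alpha_\nu-\alpha-o(1))m}$. Outside this event, no noise feature is ever selected.

If $\alpha>\alpha_\nu$, let $t$ be the first round attaining $\alpha_\nu$, and apply Lemma 2 with $\theta=\min\{1,(\alpha-\alpha_\nu)/2\}$. With probability tending to one, either a noise feature was selected before round $t$, or one strictly beats $h_t$ at that round. □
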